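# DOMINATING TWO-STAGE LEAST SQUARES WITH MANY INSTRUMENTS: MEAN RISK AND STOCHASTIC DOMINANCE IN THE GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

Abstract

With many instruments, two-stage least squares (2SLS) can be severely biased, while limited-information maximum likelihood (LIML) has infinite mean squared error. This paper shows that large bias can be removed without increasing risk in any state of nature. The setting is the homoskedastic Gaussian model with one endogenous regressor, unknown error covariance, $k$ instruments, and $n\ge 2k$ observations. When $k$ exceeds a large constant multiple of $\log n$, we construct an estimator whose finite-sample mean squared error is below that of 2SLS in every state. Provided that the errors are not almost perfectly correlated, it equals LIML with high probability whenever the squared bias of 2SLS exceeds the asymptotic variance of LIML by a large multiple of $\log n$. Its risk can be as small as a fraction of order $(\log n)/k$ of the risk of 2SLS. Under a similar proviso and for large $k$, the closest that an estimator dominating 2SLS can uniformly come to the LIML variance is a factor of exact order $\log k$. Our estimator misses stochastic dominance over 2SLS by probability at most $n^{-3/2}$. This gap cannot be closed, because a k-class estimator with fixed parameter $\kappa\ge0$ is admissible under stochastic dominance if and only if $\kappa\le1$.

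## 1. Introduction

In the statistical decision theory of Wald (1950), a rule is discarded if another has no larger mean loss in any state and smaller mean loss in some. Manski and Tetenov (2023) proposed comparing entire state-dependent distributions of loss instead. They called the resulting concept stochastic dominance (SD) admissibility and examined problems in which it differs from mean admissibility. One was estimation of a multivariate normal mean, where their simulations left open whether the maximum likelihood estimator is SD-admissible. Brown and Hwang (1989), using the equivalent concept of universal domination of Hwang (1985), had proved that it is.

Manski and Tetenov also observed that quantile comparisons remain meaningful when fat tails make mean loss undefined. This points to instrumental variables estimation, the leading econometric problem with such tails. The LIML estimator of Anderson and Rubin (1949) has no finite mean. With three or more instruments, 2SLS has finite mean squared error and so dominates LIML in Wald's sense. Yet with many instruments LIML can concentrate at the true value while 2SLS concentrates at a false one. See Kunitomo (1980), Bekker (1994), and Chao and Swanson (2005). It thus appears that a researcher who wants to avoid the bias must accept larger risk than that of 2SLS in some states.

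This paper shows that, in the homoskedastic Gaussian model with one endogenous regressor and sufficiently many instruments, no such sacrifice is needed in mean squared error. It also shows that some sacrifice is always needed in the distribution of loss.

The closest work is by Andrews and Mikusheva. In Andrews and Mikusheva (2022), they prove nonconstructively that GMM estimators are inadmissible in a limit experiment when loss and identification strength are bounded. In Andrews and Mikusheva (2026), they prove that 2SLS is inadmissible under squared error with three or more instruments and no bound on identification strength. That result concerns the Gaussian limit experiment with known covariance, and it allows heterogeneous treatment effects, which we do not. They report small improvements at calibrated parameter values. They also report that the variance reductions at zero coefficients are negligible with 21 or more instruments. Thus, inadmissibility with known covariance is their finding. Our questions are whether domination is possible with unknown covariance, and how large the gain can be.

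Earlier finite-sample studies include Sawa (1972), who showed that k-class estimators with fixed parameter above one lack moments, and Mariano (1977), who studied inadmissibility within a class of instrumental variables estimators. Anderson, Kunitomo, and Morimune (1986) compared estimators by higher-order expansions. Hansen (2017) obtained asymptotic risk gains by shrinking toward ordinary least squares (OLS) when there are at least three endogenous regressors. Spiess (2017) showed that 2SLS can be dominated with respect to bias.

Section 2 sets out the decision problem. Section 3 gives an explicit correction that lowers the risk of 2SLS in every state when the covariance is unknown and $k\ge3$. It does the same for each k-class estimator strictly between OLS and 2SLS. The gain is small, but it has a lower bound that decays only polynomially in sample size and signal strength.

Section 4 contains the main findings. We use the gain of Section 3 to pay for a switch to LIML, made when LIML and 2SLS differ by sufficiently many standard errors. For $n\ge 2k$ and $k$ above a large multiple of $\log n$, the resulting estimator dominates 2SLS exactly. Unless the errors are almost perfectly correlated, its risk is also within a factor of order $\log n$ of the asymptotic variance of LIML. We then prove that no estimator dominating 2SLS can avoid a factor of order $\log k$. Our constants are large, so these results show what is attainable rather than supply a tuned procedure for applications.

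Section 5 turns to stochastic dominance. For any number of instruments and $n\ge k+2$, the k-class estimators from OLS through 2SLS are SD-admissible. Those with fixed parameter above one, such as bias corrections of the type proposed by Nagar (1959), are not.

## 2. General Setting

Section 2.1 states the decision problem. Section 2.2 normalizes it. Section 2.3 introduces two benchmarks for performance. Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

### 2.1. The Decision Problem

Let $Z$ be a fixed $n\times k$ matrix of rank $k$, let $P$ be the projection on its column space, and let $m=n-k\ge2$. Any exogenous controls are taken to have been partialled out. One observes

$$(1)\quad x=Z\pi+\omega v_1,\qquad y=\beta Z\pi+\gamma\omega v_1+\sigma v_2,$$

where $v_1,v_2$ are independent $N(0,I_n)$ vectors. A state is $s=(\beta,\pi,\gamma,\omega,\sigma)$, restricted only by $\pi\ne0$, $\omega>0$, and $\sigma>0$. This is the usual Gaussian model for the equation $y=\beta x+\text{error}$, with an arbitrary nonsingular error covariance.

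An estimator $\delta$ is a real-valued, possibly randomized, function of $(x,y)$. Loss is squared error. We write risk in the scale-free form

$$(2)\quad R(s,\delta)=(\omega/\sigma)^2E_s(\delta-\beta)^2,$$

which does not affect dominance comparisons. Estimator $\delta'$ *mean-dominates* $\delta$ if its risk is never larger and is smaller in some state. It *SD-dominates* $\delta$ if

$$(3)\quad \Pr_s(|\delta'-\beta|\le z)\ge\Pr_s(|\delta-\beta|\le z)\quad\text{for all } s\text{ and all } z\ge0,$$

with strict inequality for some $(s,z)$.

The k-class estimator with fixed parameter $\kappa\ge0$ is

$$(4)\quad \delta_\kappa=\frac{x'[(1-\kappa)I+\kappa P]y}{x'[(1-\kappa)I+\kappa P]x}.$$

Thus $\delta_0$ is OLS and $\delta_1$ is 2SLS. We will also use

$$G=[x\ y]'P[x\ y]/k,\qquad W=[x\ y]'(I-P)[x\ y]/m,\qquad \delta_R=W_{12}/W_{11},$$

$$A_1=kG_{11},\qquad A_2=mW_{11},\qquad S_1=\det(kG)/A_1,\qquad S_2=\det(mW)/A_2.$$

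### 2.2. Normalization

Define

$$(5)\quad \mu=Z\pi/\omega,\qquad \theta=(\beta-\gamma)\omega/\sigma,\qquad \tau=|\mu|^2/k,\qquad \lambda=|\mu|^2(1+\theta^2).$$

Here $|\mu|^2$ is the concentration parameter. The correlation of the structural and first-stage errors is $-\theta/(1+\theta^2)^{1/2}$, so $\theta$ measures endogeneity.

Call $\delta$ *equivariant* if $\delta(c_1x,\,c_2y+c_3x)=[c_2\delta(x,y)+c_3]/c_1$ whenever $c_1,c_2>0$. For such an estimator, $(\omega/\sigma)(\delta-\beta)$ is distributed as $\delta-\theta$ is in the *normalized state* with $\gamma=0$ and $\omega=\sigma=1$. In that state,

$$(6)\quad x\sim N(\mu,I_n)\ \text{ and }\ y\sim N(\theta\mu,I_n)\ \text{ are independent.}$$

Conditional on $x$, the statistics $\delta_1,\delta_R,S_1,S_2$ are then independent, with

$$(7)\quad \delta_1\sim N(\theta\mu'x/A_1,\ 1/A_1),\qquad \delta_R\sim N(0,1/A_2),\qquad S_2\sim\chi^2_{m-1},$$

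and $S_1$ noncentral $\chi^2_{k-1}$.

Let $E_0$ denote expectation under (6) with $\mu=0$. As in Chamberlain (2007), average the direction of $\mu$ uniformly over the column space of $Z$. The likelihood ratio relative to $\mu=0$ becomes

$$(8)\quad \Lambda=e^{-\lambda/2}F\big(|\mu|^2\,|P(x+\theta y)|^2\big),\qquad F(z)=\sum_{j\ge0}\frac{E(w_1^{2j})}{(2j)!}z^j,$$

where $w$ is uniform on the unit sphere in $\mathbb R^k$. The coefficients of $F$ are positive. A statistic that depends only on $(G,W)$ has a distribution that does not vary with the direction of $\mu$. Its expectation under (6) may therefore be computed with $\Lambda$.

### 2.3. The Bias of 2SLS and the Variance of LIML

The two benchmarks are

$$(9)\quad B(s)=\frac{|\theta|}{1+\tau},\qquad V(s)=\frac{1+\theta^2}{k\tau}+\frac1{k\tau^2}=\frac{1+\lambda/k}{k\tau^2}.$$

The many-instrument asymptotic variance of LIML in Bekker (1994) is obtained by multiplying the term $1/(k\tau^2)$ by $n/m$. It lies between $V$ and $2V$ when $n\ge2k$. We use this fact only for interpretation. The quantity $B$ is the approximate bias of 2SLS, in the following sense.

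*Lemma 1*: Let $k\ge9$. Then $(1-2/k)^2B^2\le R(s,\delta_1)\le C(B^2+V)$ in every state. □

*Proof*: Let $Y=x'P(x-\mu)$. By (7), $E\delta_1-\theta=-\theta E(Y/A_1)$ and

$$R(s,\delta_1)=E(1/A_1)+\theta^2E(Y^2/A_1^2).$$

The identity of Stein (1981) and Jensen's inequality give $E(Y/A_1)=(k-2)E(1/A_1)\ge(k-2)/(k+|\mu|^2)$. This proves the lower bound.

Conditional on a Poisson variable $j$ with mean $|\mu|^2/2$, $A_1$ is $\chi^2_{k+2j}$, so $E(A_1^{-4}\mid j)\le C(k+2j)^{-4}$. This is at most $Ck^{-4}$. It is also at most $C/[(j+1)\cdots(j+4)]$, whose mean is at most $C|\mu|^{-8}$. Hence $EA_1^{-4}\le C(k+|\mu|^2)^{-4}$. Also $EY^4\le C(k+|\mu|)^4$. The Cauchy-Schwarz inequality yields

$$R(s,\delta_1)\le \frac{C}{k(1+\tau)}+\frac{C\theta^2(k^2+k\tau)}{k^2(1+\tau)^2}\le C(B^2+V).$$

Q. E. D.

## 3. Mean Inadmissibility with Unknown Covariance

Section 3.1 derives differential relations that hold in every state. Section 3.2 uses them to improve on k-class estimators. Section 3.3 bounds the size of the correction and of the gain. Integration by parts as a route to dominance is due to Stein (1981).

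### 3.1. Relations That Hold in Every State

Write $x=t_1e_1$ and $y=\zeta e_1+t_2e_2$, with $e_1,e_2$ orthonormal and $t_1,t_2>0$. Define

$$\rho=t_2/t_1,\qquad U=\begin{pmatrix}a&b\\ b&c\end{pmatrix}=[e_1\ e_2]'P[e_1\ e_2],\qquad D=\det U,\qquad \Delta=\det(I-U).$$

Then $\delta_0=\zeta/t_1$ and

$$(10)\quad \delta_\kappa=\delta_0+\rho h(U),\qquad h(U)=\frac{\kappa b}{1-\kappa+\kappa a}.$$

Let $k\ge2$. When $\mu=0$, the variables $t_1^2\sim\chi^2_n$, $\zeta\sim N(0,1)$, $t_2^2\sim\chi^2_{n-1}$, and $U$ are independent. The entries $(a,b,c)$ have the matrix beta density

$$(11)\quad p(U)\propto D^{(k-3)/2}\Delta^{(m-3)/2}\quad\text{on }\ \mathcal U=\{0\prec U\prec I\}.$$

See Muirhead (1982, Chapter 3). The quadratic form in (8) is

$$(12)\quad |P(x+\theta y)|^2=a(t_1+\theta\zeta)^2+2b(t_1+\theta\zeta)\theta t_2+c\,\theta^2t_2^2.$$

Fix a normalized state. Let $M(U)$ be the part of $E_0(\rho^2\Lambda\mid U)$ that is even in $b$. Let $N(U)$ be the part of $E_0[\rho(\theta-\delta_0)\Lambda\mid U]$ that is odd in $b$. Denote partial derivatives by subscripts, and let

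$$\mathcal L=4\,\partial_a\partial_c-\partial_b^2,$$

which is Cayley's operator for symmetric $2\times2$ matrices.

*Lemma 2*: $M$ and $N$ extend to smooth functions on $\mathbb R^3$, and $\mathcal LM=\mathcal LN=0$. At points of $\mathcal U$ with $b>0$,

$$(13)\quad M>0,\qquad M_b\ge0,\qquad M_c\ge0,\qquad N\le aM_b+2bM_c.\quad□$$

*Proof*: For $U$ in a bounded set, the series for $\Lambda$ and its derivatives are absolutely bounded by a polynomial times the exponential of a multiple of $t_1+|\zeta|+t_2$. Such a bound remains integrable after multiplication by $t_1^{-2}$. This gives smoothness and justifies the termwise operations below.

The coefficients $q_a,q_b,q_c$ of $(a,b,c)$ in (12) satisfy $4q_aq_c=q_b^2$. Hence $\mathcal L\Lambda=0$. The operator $\mathcal L$ commutes with the reflection $b\mapsto-b$, so $\mathcal LM=\mathcal LN=0$.

The function $F$ is positive, increasing, and convex on $[0,\infty)$. Hence $M$ is positive, nondecreasing in $c$, and convex in $b$ on $\mathcal U$. Being even in $b$, it has $M_b\ge0$ for $b>0$.

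For the last inequality, use the coordinates $a$, $d=b/a$, and $\bar c=c-b^2/a$. The reflection becomes $d\mapsto-d$, and $\partial_d=a\partial_b+2b\partial_c$. We must show that $N\le\partial_dM$ for $d>0$. Expression (12) equals

$$a[t_1+\theta(\zeta+t_2d)]^2+\bar c\,\theta^2t_2^2.$$

Thus $\Lambda$ is a sum of terms $[t_1+\theta(\zeta+t_2d)]^{2i}t_2^{2l}$, with nonnegative coefficients that do not depend on $(d,t_1,\zeta,t_2)$. It suffices to treat one such term.

Let $\psi_j(z)=E(\zeta+z)^j$. This polynomial has nonnegative coefficients and the parity of $j$. It satisfies $E[\zeta(\zeta+z)^j]=\psi_j'(z)=j\psi_{j-1}(z)$. By the binomial theorem, the contribution of the term to $N$ is

$$(14)\quad \sum_{j\text{ odd}}\binom{2i}{j}\theta^{j+1}E(t_1^{2i-j-1})E[t_2^{2l+1}\psi_j(t_2d)]-\sum_{j\text{ even}}\binom{2i}{j}\theta^{j}E(t_1^{2i-j-2})E[t_2^{2l+1}\psi_j'(t_2d)].$$

Its contribution to $M$ is $\sum_{j\text{ even}}\binom{2i}{j}\theta^jE(t_1^{2i-j-2})E[t_2^{2l+2}\psi_j(t_2d)]$. Differentiating and shifting the index, its contribution to $\partial_dM$ is

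$$(15)\quad \sum_{j\text{ odd}}\binom{2i}{j}\theta^{j+1}(2i-j)E(t_1^{2i-j-3})E[t_2^{2l+3}\psi_j(t_2d)].$$

The subtracted sum in (14) is nonnegative. To compare the other sum with (15), use the moment recursion $E\chi_\nu^{r+2}=(\nu+r)E\chi_\nu^r$. With $q=2i-j\ge1$,

$$Et_1^{q-1}=(n+q-3)Et_1^{q-3}\le(n-2)\,q\,Et_1^{q-3}.$$

Applying the recursion to each monomial of $\psi_j$ gives

$$(n+1)E[t_2^{2l+1}\psi_j(t_2d)]\le E[t_2^{2l+3}\psi_j(t_2d)].$$

Hence each summand in the first sum of (14) is at most $(n-2)/(n+1)$ times the corresponding nonnegative summand of (15).

Q. E. D.

### 3.2. Basic Finding

Define the polynomial

$$\Gamma=\tfrac12(n+5)[(k+1)\Delta+(m+1)D]-\tfrac12(k+1)(m+1)-\kappa^2D\Delta$$

and the equivariant estimator

$$(16)\quad \delta_\kappa^*=\delta_\kappa+\frac{\kappa^3}{4n^4}\,\rho\,bD\Delta\,\Gamma.$$

Since $D,\Delta\in[0,1]$ and $n\ge4$, we have $|\Gamma|\le2n^2$.

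*Proposition 3*: Let $k\ge2$, $n\ge k+2$, and $0<\kappa\le1$, with $k\ge3$ if $\kappa=1$. Then, in every state, $R(s,\delta_\kappa)$ is finite and

$$(17)\quad R(s,\delta_\kappa)-R(s,\delta^*_\kappa)\ \ge\ \frac{\kappa^6}{4n^4}E(\rho bD\Delta)^2\ >\ 0,$$

where the expectation is taken in the corresponding normalized state. □

*Proof*: Risk is finite by (7) if $\kappa=1$. If $\kappa<1$, it is finite because $h$ is bounded and $\delta_0^2+\rho^2=|y|^2/|x|^2$ is integrable.

Let $g=bD\Delta\Gamma$ and $J=hM-N$. The functions $g$ and $h$ are odd in $b$, while $p$ is even. By (8) and (10), for any constant $\epsilon$,

$$(18)\quad R(s,\delta_\kappa+\epsilon\rho g)-R(s,\delta_\kappa)=2\epsilon\int gJp+\epsilon^2\int g^2Mp.$$

We first show that, with $f=bD^2\Delta^2$,

$$(19)\quad gp=\tfrac12\mathcal L(fp)-\kappa^2fp.$$

Write $\langle X,Y\rangle=2(X_aY_c+X_cY_a)-X_bY_b$, so that $\mathcal L(XY)=X\mathcal LY+Y\mathcal LX+2\langle X,Y\rangle$. Direct calculation gives

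$$\mathcal Lb=0,\qquad \mathcal LD=\mathcal L\Delta=6,\qquad \langle b,D\rangle=\langle b,\Delta\rangle=2b,$$

$$\langle D,D\rangle=4D,\qquad \langle\Delta,\Delta\rangle=4\Delta,\qquad \langle D,\Delta\rangle=2(D+\Delta-1).$$

It follows that

$$\mathcal L(bD^{\alpha_1}\Delta^{\alpha_2})=bD^{\alpha_1-1}\Delta^{\alpha_2-1}\big[(4\alpha_1+4\alpha_2+6)(\alpha_1\Delta+\alpha_2D)-4\alpha_1\alpha_2\big].$$

Taking $\alpha_1=(k+1)/2$ and $\alpha_2=(m+1)/2$ proves (19).

Next integrate by parts, twice in $b$ for the term $\partial_b^2$, and first in $c$ and then in $a$ for the mixed term. Coordinate lines meet the convex set $\mathcal U$ in intervals. The function $fp$ and its gradient vanish at their endpoints because $\alpha_1,\alpha_2\ge3/2$. The only possible singularity of $J$ is at $a=0$, which almost every such closed interval avoids.

All the integrals converge absolutely. Indeed, $b^2\le a$ and $D\le a$ on $\mathcal U$. Hence $fp$, its gradient, and its second derivatives are $O(a^2p)$, $O(ap)$, and $O(p)$. Meanwhile $J=O(a^{-1/2})$, the derivatives $J_b,J_c$ are $O(a^{-1})$, and $J_{bb},J_{ac}$ are $O(a^{-2})$. Finally, $\int a^{-1/2}p<\infty$ because $k\ge2$. We conclude that

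$$(20)\quad \int gJp=\int f\,\big(\tfrac12\mathcal LJ-\kappa^2J\big)\,p.$$

Let $\bar a=a+(1-\kappa)/\kappa$, so that $h=b/\bar a$ and $a\le\bar a\le1/\kappa$. We have $\mathcal Lh=0$. Lemma 2 then gives, for $b>0$,

$$\tfrac12\mathcal LJ=\langle h,M\rangle=-\frac{\bar aM_b+2bM_c}{\bar a^2}\le-\kappa^2(aM_b+2bM_c)\le-\kappa^2N.$$

Therefore $\tfrac12\mathcal LJ-\kappa^2J\le-\kappa^2hM\le-\kappa^3bM$ for $b>0$. The integrand on the right of (20) is even in $b$, so

$$\int gJp\le-\kappa^3\int(bD\Delta)^2Mp=-\kappa^3E(\rho bD\Delta)^2.$$

The bound on $\Gamma$ gives $\int g^2Mp\le4n^4E(\rho bD\Delta)^2$. Setting $\epsilon=\kappa^3/(4n^4)$ in (18) proves (17).

Q. E. D.

*Remark*: The two parts of (19) have different roles. The second shrinks the estimate toward OLS, which increases bias. The first contributes a correction with mean zero in every state. Inequality (13) says that the variance removed by this correction covers the cost of the added bias.

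### 3.3. The Size of the Correction and of the Gain

From here on, write $\delta^*$ for the corrected 2SLS estimator $\delta_1^*$.

*Lemma 4*: Let $k\ge3$ and $n\ge k+2$. In every state,

$$(21)\quad |\delta^*-\delta_1|\le\frac{(A_2S_2)^{1/2}}{2n^2(A_1+A_2)},$$

$$(22)\quad R(s,\delta_1)-R(s,\delta^*)\ge C^{-1}(n+\lambda)^{-16}.\quad□$$

*Proof*: Let $T=kG+mW$. Then $\rho^2=\det T/T_{11}^2$, $D=A_1S_1/\det T$, and $\Delta=A_2S_2/\det T$. By (16), $|\delta^*-\delta_1|\le\rho\Delta^{1/2}/(2n^2)$, which is (21).

For (22), normalize the state. We have $a=A_1/T_{11}$ and $\rho b=a(\delta_1-\delta_0)=a(1-a)(\delta_1-\delta_R)$. Hence

$$|\rho bD\Delta|\ge Y/(\operatorname{tr}T)^6,\qquad Y=A_1^2A_2^2S_1S_2|\delta_1-\delta_R|.$$

By (7), $E(Y\mid x)\ge C^{-1}A_1^2A_2^{3/2}$, so $EY\ge C^{-1}$. The variable $\operatorname{tr}T$ is $\chi^2_{2n}$ with noncentrality $\lambda$, so $E(\operatorname{tr}T)^{12}\le C(n+\lambda)^{12}$. The Cauchy-Schwarz inequality gives $E(\rho bD\Delta)^2\ge(EY)^2/E(\operatorname{tr}T)^{12}$. Now apply (17).

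Q. E. D.

## 4. Removing Many-Instrument Bias without Increasing Risk

By (22), one may modify $\delta^*$ and still dominate 2SLS, provided that the modification is harmful only with sufficiently small probability. Section 4.1 defines such a modification. Section 4.2 proves the main finding. Section 4.3 shows that a logarithmic factor in it is unavoidable.

### 4.1. A Switching Estimator

Let $\ell_1\ge\ell_2$ be the roots of $\det(G-\ell W)=0$, and let $H=G-\ell_2W$. Almost surely $H=rr'$ for a vector $r=(r_1,r_2)'$ with $r_1\ne0$. The LIML estimator and a standard error for it are

$$(23)\quad \delta_L=H_{12}/H_{11}=r_2/r_1,\qquad \widehat{se}=\frac{(\ell_1\det W/k)^{1/2}}{H_{11}}.$$

For an absolute constant $C_0\ge1$ to be chosen, let $\Theta=C_0(\log n)^{1/2}\,\widehat{se}$. Define the event

$$(24)\quad \mathcal E=\{|\delta_L-\delta_1|\ge100\,\Theta\ \text{ and }\ k\ell_1\le n^5\}$$

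and the equivariant estimator

$$(25)\quad \delta^\dagger=\delta_L\ \text{ on }\mathcal E,\qquad \delta^\dagger=\delta^*\ \text{ otherwise.}$$

Switching when two estimates differ by a logarithmic multiple of a standard error is the device of Lepski (1990). What must be shown here is that the switch can be made without raising risk above that of 2SLS anywhere.

Let $Q=(W_{22}/W_{11})^{1/2}$. In a normalized state $Q^2$ has the $F(m,m)$ distribution, so $EQ^4\le C$ for $m\ge5$.

*Lemma 5*: There are absolute constants $C_0,C_1,C_2$ with the following property. Let $n\ge2k$ and $k\ge C_1\log n$. For each normalized state there is an event $\mathcal G$ such that, apart from null sets:

(a) $\Pr(\mathcal E\setminus\mathcal G)\le(n+\lambda)^{-100}$.

(b) On $\mathcal E$, both $|\delta_L|$ and $|\delta^*|$ are at most $n^3Q$.

(c) On $\mathcal E\cap\mathcal G$, $|\delta_L-\theta|\le16\,\Theta\le|\delta^*-\theta|$. If $|\theta|>n^3$, then $\mathcal E\cap\mathcal G$ is empty.

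(d) If $|\theta|\le n$ and $B^2\ge C_2V\log n$, then $\tau\le k$, $\Pr(\mathcal G)\ge1-n^{-700}$, $\mathcal G\subset\mathcal E$, and $\Theta\le3C_0(V\log n)^{1/2}$ on $\mathcal G$. □

*Proof*: Let $\varepsilon=C_0(\log n/k)^{1/2}$. After $C_0$ is fixed, we take $C_1$ so large that $\varepsilon\le1/100$ and that $n$ exceeds any required absolute constant. Write $\theta=\tan\phi$ with $|\phi|<\pi/2$, and set

$$u=(\cos\phi,\sin\phi)',\qquad v=(-\sin\phi,\cos\phi)',\qquad t=\lambda/k,\qquad \eta=(1+t)^{1/2}.$$

If $\lambda>n^6$, let $\mathcal G$ be empty. Otherwise let $\mathcal G$ be the event

$$(26)\quad |u'Gu-\eta^2|\le\varepsilon\eta,\qquad |u'Gv|\le\varepsilon\eta,\qquad |v'Gv-1|\le\varepsilon,\qquad \|W-I\|\le\varepsilon.$$

*Part (a).* The vectors $[x\ y]u$ and $[x\ y]v$ are independent normal with identity covariance. The first has a mean of squared length $\lambda$ in the column space of $Z$, and the second has mean zero. The normal tail bound and Bernstein's inequality show that (26) fails with probability at most $Ce^{-k\varepsilon^2/C}$. Choose $C_0$ to make this at most $n^{-700}$. This proves (a) when $\lambda\le n^6$.

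Let $\lambda>n^6$. On $\mathcal E$ we have $k\,u'Gu\le n^5u'Wu$. The probability that $k\,u'Gu<\lambda/4$ is at most $e^{-\lambda/8}$. Since $m\,u'Wu\sim\chi^2_m$,

$$\Pr[u'Wu\ge\lambda/(4n^5)]\le2^{m/2}e^{-m\lambda/(16n^5)}\le e^{-\lambda^{1/3}/64}.$$

The sum of the two bounds is below $(n+\lambda)^{-100}$ for large $n$.

*Part (b).* The equation $G=H+\ell_2W$ shows that $\delta_1$ lies between $\delta_R$ and $\delta_L$, with

$$(27)\quad \delta_L-\delta_1=(\delta_L-\delta_R)\frac{\ell_2W_{11}}{H_{11}+\ell_2W_{11}}.$$

Moreover,

$$\ell_1\ge\ell_1-\ell_2=r'W^{-1}r\ge H_{11}(\delta_L-\delta_R)^2\,W_{11}/\det W.$$

On $\mathcal E$, (27) gives $H_{11}|\delta_L-\delta_R|\ge(\ell_1\det W/k)^{1/2}$. Combining the last two inequalities,

$$|\delta_L-\delta_R|\le(k\ell_1)^{1/2}(\det W)^{1/2}/W_{11}\le n^{5/2}Q.$$

Also $|\delta_R|\le Q$. Since $A_2S_2=m^2\det W$ and $A_1+A_2\ge\max(mW_{11},kH_{11})$, inequality (21) gives

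$$(28)\quad |\delta^*-\delta_1|\le\min\{Q,\ (k\ell_1)^{-1/2}\,\widehat{se}\}.$$

Thus $|\delta_L|$, $|\delta_1|$, and $|\delta^*|$ are at most $(2+n^{5/2})Q$ on $\mathcal E$.

*Part (c).* On $\mathcal G$, the matrix $G$ lies between $1-2\varepsilon$ and $1+2\varepsilon$ times $\eta^2uu'+vv'$ in the positive semidefinite order. Hence $\ell_1/\eta^2$ and $\ell_2$ lie in $[1-4\varepsilon,1+4\varepsilon]$, and $\|\ell_2W-I\|\le6\varepsilon$. It follows that

$$(29)\quad |u'Hu-t|\le7\varepsilon\eta,\qquad |u'Hv|\le7\varepsilon\eta,\qquad |v'Hv|\le7\varepsilon,\qquad 0.9\,\varepsilon\eta\le H_{11}\Theta\le1.1\,\varepsilon\eta.$$

Suppose that $\mathcal E$ also occurs. Since $|\delta_R|\le2\varepsilon$, (27) and (29) give

$$2|r_1||r|\ge|r_1||r_2-\delta_Rr_1|=H_{11}|\delta_L-\delta_R|\ge90\,\varepsilon\eta.$$

But $|r||v'r|=|Hv|\le10\varepsilon\eta$. Hence $|v'r|\le|r_1|/2$. The identity $r_1=(u'r)\cos\phi-(v'r)\sin\phi$ now gives $|u'r|\cos\phi\ge|r_1|/2$. Therefore

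$$|\delta_L-\theta|=\frac{|v'r|}{|r_1|\cos\phi}=\frac{|u'Hv|}{|r_1||u'r|\cos\phi}\le\frac{14\varepsilon\eta}{H_{11}}\le16\,\Theta.$$

By (28), $|\delta^*-\delta_1|\le\Theta$. Hence $|\delta^*-\theta|\ge(100-16-1)\Theta$.

Finally, $Q\le2$ on $\mathcal G$. So on $\mathcal E\cap\mathcal G$ we have $|\theta|\le|\delta_L|+|\delta_L-\delta_1|\le6(2+n^{5/2})\le n^3$.

*Part (d).* Let $\xi=C_0/C_2^{1/2}$, which is as small as we wish. The hypothesis implies $B^2\ge V\ge\theta^2/(k\tau)$, so $\tau\le k$. Then $\lambda\le n^4$. Thus $\mathcal G$ is the event (26), and $k\ell_1\le n^5$ on it.

Since $V^{1/2}=\eta/(k^{1/2}\tau)$, the hypothesis can be written as $\varepsilon\eta\le\xi\tau B$. Using $\tau=t\cos^2\phi$, we obtain

$$\varepsilon\eta\le\xi t|\sin\phi|\cos\phi,\qquad \varepsilon\le\xi|\theta|.$$

Choose the sign of $r$ so that $u'r\ge0$. On $\mathcal G$, (29) gives $u'r=t^{1/2}[1+O(\xi)]$ and then $v'r=O(\xi)\,t^{1/2}|\sin\phi|\cos\phi$, with absolute implied constants. Hence

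$$r_1=t^{1/2}\cos\phi\,[1+O(\xi)],\qquad r_2=t^{1/2}\sin\phi\,[1+O(\xi)],\qquad \delta_R=O(\xi)\,\theta.$$

For small $\xi$, it follows that $\tau/2\le H_{11}\le2\tau$ and $|\delta_L-\delta_R|\ge|\theta|/2$. By (27), $|\delta_L-\delta_1|\ge B/8$. By (29),

$$\Theta\le3\varepsilon\eta/\tau=3C_0(V\log n)^{1/2}\le3\xi B.$$

Hence $\mathcal E$ occurs if $\xi$ is small enough.

Q. E. D.

### 4.2. Main Finding

*Proposition 6*: There are absolute constants $C_0,C_1,C_2,C_3$ such that the following hold whenever $n\ge2k$ and $k\ge C_1\log n$.

(i) In every state, $R(s,\delta^\dagger)<R(s,\delta_1)$.

(ii) In every state with $|\theta|\le n$ and $B^2\ge C_2V\log n$, $\Pr_s(\delta^\dagger=\delta_L)\ge1-n^{-700}$.

(iii) In every state with $|\theta|\le n$, $R(s,\delta^\dagger)\le C_3V\log n$.

(iv) In every state and for every $z\ge0$,

$$\Pr_s(|\delta^\dagger-\beta|\le z)\ge\Pr_s(|\delta_1-\beta|\le z)-n^{-3/2}.\quad□$$

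*Proof*: By equivariance, it suffices to consider normalized states.

(i) The cost of switching is

$$K=R(s,\delta^\dagger)-R(s,\delta^*)=E\{1_{\mathcal E}[(\delta_L-\theta)^2-(\delta^*-\theta)^2]\}.$$

If $|\theta|\le n^3$, parts (a) through (c) of Lemma 5 and the Cauchy-Schwarz inequality give

$$K\le n^6E[1_{\mathcal E\setminus\mathcal G}(1+Q)^2]\le Cn^6(n+\lambda)^{-50}.$$

Now let $|\theta|>n^3$. Then $\Pr(\mathcal E)\le(n+\lambda)^{-100}$ and

$$K\le Cn^6(n+\lambda)^{-50}+2|\theta|\,|\Psi(\phi)|,\qquad \Psi(\phi)=E[1_{\mathcal E}(\delta_L-\delta^*)].$$

A probability bound alone does not control the last term, because $\theta$ is unbounded for fixed $\lambda$. We use symmetry.

Hold $\lambda$ and $w=\mu/|\mu|$ fixed, and let $\phi$ vary over $[-\pi/2,\pi/2]$. The means of $x$ and $y$ are $\lambda^{1/2}w\cos\phi$ and $\lambda^{1/2}w\sin\phi$. At $\phi=\pm\pi/2$, the distribution of the data is invariant under $x\mapsto-x$. This map preserves $\mathcal E$ and reverses the signs of $\delta_L$ and $\delta^*$. Hence $\Psi(\pm\pi/2)=0$.

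The score for $\phi$ has variance $\lambda$. Therefore, wherever $|\tan\phi|>n^3$,

$$|\Psi'(\phi)|\le\lambda^{1/2}\{E[1_{\mathcal E}\,4n^6Q^2]\}^{1/2}\le C\lambda^{1/2}n^3(n+\lambda)^{-25}.$$

Integrate from $\phi$ to the nearer endpoint and use $|\tan\phi|(\pi/2-|\phi|)\le1$. This shows that the same bound holds for $|\theta\Psi(\phi)|$.

Thus $K\le C(n+\lambda)^{-21}$ in every state. Enlarging $C_1$ makes $n$ so large that this is less than the gain (22).

(ii) This follows from Lemma 5(d).

(iii) If $B^2<C_2V\log n$, the claim follows from (i) and Lemma 1. Otherwise Lemma 5(c) and (d) give $(\delta^\dagger-\theta)^2\le CV\log n$ on $\mathcal G$.

For the complement, Lemma 5(b) and (28) give $|\delta^\dagger|\le n^3Q+|Py|/|Px|$. The vectors $Px$ and $Py$ are independent and $\lambda\le n^4$, so $E(\delta^\dagger-\theta)^4\le Cn^{12}$. The complement of $\mathcal G$ therefore contributes at most $Cn^6n^{-350}$ to risk. This is at most $CV$, because $V\ge1/(k\tau)\ge k^{-2}$.

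(iv) By (21) and $A_1+A_2\ge2(A_1A_2)^{1/2}$, we have $|\delta^*-\delta_1|\le(S_2/A_1)^{1/2}/(4n^2)$. By (7), the density of $\delta_1$ conditional on $(x,S_2)$ is at most $A_1^{1/2}$. Hence

$$\Pr(|\delta_1-\theta|\le z<|\delta^*-\theta|)\le E(S_2^{1/2})/(2n^2)\le n^{-3/2}/2.$$

Outside $\mathcal E\setminus\mathcal G$, which has probability at most $n^{-100}$, we have $|\delta^\dagger-\theta|\le|\delta^*-\theta|$.

Q. E. D.

*Remark*: Parts (i) and (iv) place no restriction on the state. The condition $|\theta|\le n$ in (ii) and (iii) excludes only states in which the squared correlation of the errors exceeds $n^2/(1+n^2)$. Under that condition, Lemma 1 and (iii) give

$$(30)\quad \frac{R(s,\delta^\dagger)}{R(s,\delta_1)}\le\frac{CV\log n}{B^2}.$$

For example, the right side is of order $(\log n)/k$ when $\theta=\tau=1$.

More generally, fix $\theta\ne0$ and consider a sequence of designs with $n\ge2k$ and

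$$(k\log n)^{1/2}\ll|\mu|^2\ll k^2/\log n.$$

Then the ratio (30) tends to zero, and $\delta^\dagger$ equals LIML with probability tending to one. It therefore has the same limit distribution as LIML. Apart from the logarithms, this is the entire range in which $V/B^2\to0$.

### 4.3. A Logarithmic Factor Is Unavoidable

One might hope for a dominating estimator whose risk is within a constant factor of $V$. None exists. The reason is that 2SLS is very nearly a Bayes estimator for a prior that allows its squared bias to be a multiple of $V\log k$. The prior uses random first-stage coefficients, as in Chamberlain and Imbens (2004). Logarithmic costs of adaptation in other problems appear in Lepski (1990) and Brown and Low (1996).

*Proposition 7*: Let $k$ exceed an absolute constant and let $n\ge k+2$. Let $\delta$ be any estimator with $R(s,\delta)\le R(s,\delta_1)$ in all normalized states. Then there is a normalized state with $|\theta|\le1$ and $1/2\le\tau\le2$ in which

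$$E_s(\delta-\delta_1)^2\le12k^{-3/2}\qquad\text{and}\qquad R(s,\delta)\ge\tfrac1{80}V(s)\log k.\quad□$$

*Proof*: Let $\theta\sim N(0,2/k)$. Independently, let $\mu$ be standard normal in the column space of $Z$. Let $X,Y\in\mathbb R^k$ be the coordinates of $Px,Py$ in an orthonormal basis of that space. The remaining coordinates are independent noise. Conditional on $\theta$,

$$X\sim N(0,2I_k),\qquad Y\mid X\sim N\big(\theta X/2,\ (1+\theta^2/2)I_k\big).$$

The Fisher information for $\theta$ is at most $k(1+\theta^2)/2$, whose prior mean is $k/2+1$. The Fisher information of the prior is $k/2$. The van Trees inequality bounds Bayes risk below by the reciprocal of the sum of these two quantities; see Gill and Levit (1995). Hence the posterior mean $\delta_B$ has Bayes risk at least $1/(k+1)$.

Given $(\theta,X)$, 2SLS is normal with mean $\theta/2$ and variance $(1+\theta^2/2)/|X|^2$. For $k\ge7$, its Bayes risk is

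$$\frac1{2k}+\frac{1+1/k}{2(k-2)}\le\frac1{k+1}+\frac3{k^2}.$$

The excess Bayes risk of an estimator equals its mean squared distance from $\delta_B$. This distance is thus at most $3/k^2$ for both $\delta_1$ and $\delta$. Hence the prior mean of $E_s(\delta-\delta_1)^2$ is at most $12/k^2$.

Consider the states with $1/2\le\tau\le2$ and $\log k\le k\theta^2\le2\log k$. Their prior probability is $k^{-1/4+o(1)}$, which exceeds $k^{-1/2}$ for large $k$. So one of them has $E_s(\delta-\delta_1)^2\le12k^{-3/2}$.

In that state $V\le8/k$ and $B^2\ge(\log k)/(9k)$. Lemma 1 and the triangle inequality give $R(s,\delta)\ge(\log k)/(10k)$ for large $k$.

Q. E. D.

Propositions 6 and 7 together determine the order of the best guarantee that is compatible with dominating 2SLS.

*Proposition 8*: Let $k$ exceed an absolute constant and let $n\ge2k$. Let $\mathcal D$ be the set of estimators that mean-dominate 2SLS over the entire state space. Then

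$$(31)\quad \tfrac1{80}\log k\ \le\ \inf_{\delta\in\mathcal D}\ \sup_{s:\,|\theta|\le k}\ \frac{R(s,\delta)}{V(s)}\ \le\ C\log k.\quad□$$

*Proof*: The lower bound follows from Proposition 7. For the upper bound, retain the coordinates of $(x,y)$ in the column space of $Z$ and in $k$ fixed orthonormal directions orthogonal to it. This gives model (1) with sample size $2k$, with the same 2SLS estimator and the same $\theta$ and $V$. Apply Proposition 6(i) and (iii).

Q. E. D.

## 5. k-Class Estimators from the Perspective of Stochastic Dominance

Proposition 6(iv) raises the question whether the term $n^{-3/2}$ can be eliminated. It cannot. Any estimator that differs from 2SLS with positive probability is less concentrated at some radius in some state. The next result proves this and classifies the k-class estimators with fixed $\kappa\ge0$.

*Proposition 9*: Let $k\ge1$ and $n\ge k+2$.

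(i) If $0\le\kappa\le1$, any estimator $\delta'$ satisfying (3) with $\delta=\delta_\kappa$ equals $\delta_\kappa$ almost surely. Hence $\delta_\kappa$ is SD-admissible.

(ii) If $\kappa>1$, then $\delta_\kappa$ is SD-inadmissible. Some estimator satisfies (3) with strict inequality whenever $\theta\ne0$ and $z>0$. □

*Proof*: (i) For a Borel set $\mathcal I$, let $\chi_{\mathcal I}=1[\delta'\in\mathcal I]-1[\delta_\kappa\in\mathcal I]$. By hypothesis, $E_s\chi_{\mathcal I}\ge0$ when $\mathcal I$ is a compact interval centered at $\beta$.

Let the first-stage coefficients tend to zero, holding $(\beta,\gamma,\omega,\sigma)$ fixed. The distribution of the data converges in total variation to one that does not depend on $\beta$. Under this limit, the distribution of $\delta'$ gives every compact interval at least as much probability as that of $\delta_\kappa$. The two distributions are therefore equal.

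This holds for every error covariance. Differentiating with respect to the inverse covariance at the identity, we find for every $\mathcal I$ that

$$(32)\quad E_0\chi_{\mathcal I}=E_0(\chi_{\mathcal I}\,x'x)=E_0(\chi_{\mathcal I}\,x'y)=0.$$

Define three finite signed measures, each of total mass zero, by

$$\nu_0(\mathcal I)=E_0(\chi_{\mathcal I}\,x'Px),\qquad \nu_1(\mathcal I)=E_0(\chi_{\mathcal I}\,x'Py),\qquad \nu_2(\mathcal I)=E_0(\chi_{\mathcal I}\,y'Py).$$

In normalized states, average the hypothesis over the direction of $\mu$ and use (8). The constant term of $F$ contributes zero by (32). Dividing by $|\mu|^2$ and letting $|\mu|\to0$ gives

$$(33)\quad \nu_0(\mathcal I)+2\theta\nu_1(\mathcal I)+\theta^2\nu_2(\mathcal I)\ge0\quad\text{for compact intervals }\mathcal I\text{ centered at }\theta.$$

Fix one endpoint of $\mathcal I$ and send the other to $\pm\infty$. Dividing (33) by $\theta^2$ shows that $\nu_2$ is nonnegative on closed half-lines in both directions, and hence on open ones. Its total mass is zero, so $\nu_2=0$.

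Repeat the limit, now dividing by $|\theta|$. This shows that $\nu_1$ is nonnegative on right half-lines and nonpositive on left half-lines. Finally, (33) with $\theta=0$ gives $\nu_0(\mathbb R\setminus[-z,z])\le0$.

Let $P_\kappa=(1-\kappa)I+\kappa P$ and $z>0$. By (32),

$$(34)\quad E_0\big[\chi_{(z,\infty)}(x'P_\kappa y-z\,x'P_\kappa x)\big]+E_0\big[\chi_{(-\infty,-z)}(-x'P_\kappa y-z\,x'P_\kappa x)\big]$$

$$=\kappa\big[\nu_1((z,\infty))-\nu_1((-\infty,-z))-z\,\nu_0(\mathbb R\setminus[-z,z])\big]\ \ge\ 0.$$

Since $\kappa\le1$, $x'P_\kappa x>0$ almost surely. The first integrand in (34) is $\chi_{(z,\infty)}(\delta_\kappa-z)\,x'P_\kappa x$, which is nonpositive. So is the second. Both therefore vanish almost surely.

The distribution of $\delta_\kappa$ has no atoms, so $\chi_{(z,\infty)}=\chi_{(-\infty,-z)}=0$ almost surely. Applying this to all rational $z>0$ gives $\delta'=\delta_\kappa$ almost surely under $E_0$. The same holds in every state, because all the Gaussian distributions involved have the same null sets.

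(ii) Write $\delta_\kappa=w\delta_1+(1-w)\delta_R$, where $w=A_1/[A_1+(1-\kappa)A_2]$. The event $w<0$ has positive probability. Let $e(x)$ be a measurable choice of unit vector orthogonal to $x$ and to the columns of $Z$. Set $\delta'=\delta_\kappa$ when $w>0$, and

$$(35)\quad \delta'=|w|\delta_1+(1-|w|)\delta_R+2(|w|/A_2)^{1/2}\,e(x)'y\quad\text{when }w<0.$$

Conditional on $x$, the variable $e(x)'y$ is $N(0,\sigma^2)$ and independent of $(\delta_1,\delta_R)$. We may therefore again work in a normalized state.

Let $q=\mu'x/A_1$ and suppose that $w<0$. By (7), conditional on $x$, the estimators $\delta'$ and $\delta_\kappa$ are normal with means $|w|\theta q$ and $-|w|\theta q$. Their variances are equal, both being

$$w^2/A_1+(1+|w|)^2/A_2.$$

If $\theta=0$, the two conditional distributions coincide. Let $\theta\ne0$ and $z>0$, and fix $(A_1,A_2)$. The difference between their conditional probabilities of $[\theta-z,\theta+z]$ is an odd function of $q$. It is strictly positive for $q>0$, because $|w|\theta q$ is then closer to $\theta$ than $-|w|\theta q$ is.

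Given $(A_1,A_2)$, the variable $q$ has a density proportional to $e^{A_1q}$ with respect to a symmetric measure that has no mass at zero. Positive values of $q$ thus receive more weight than their negatives. The expected difference is strictly positive.

Q. E. D.

*Remark*: Under the conditions of Proposition 3, each $\delta_\kappa$ with $0<\kappa\le1$ is SD-admissible but mean-inadmissible. For 2SLS, Proposition 6 shows that the gap between the two concepts can be arbitrarily wide. As $k/\log n$ grows with $n\ge2k$, an estimator that mean-dominates 2SLS has a vanishing fraction of its risk in some states. Nevertheless, by the quantile characterization of SD-admissibility in Manski and Tetenov (2023, Lemma 3), that estimator must have some larger quantile of loss in some state.
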